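Claude

*Autonomous unpublished manuscript*

*Article*

# A Square-Root Law for the Size of Correntropy-Based One Hidden Layer Neural Networks

**Abstract:** The convergence theorem for the correntropy-based constructive neural network (C2N2) does not say how many hidden nodes are needed. We determine the best possible answer, up to a constant factor in the exponent, for targets with two hidden layers. The targets have $m$ first-layer directions, first-layer weights up to $e^B$ with $B\ge m^8$, and a second layer whose size and weights are polynomial in $m$. Fix the kernel width, let $m$ be large, and let $2^{-m}\le\varepsilon\le 1/m$. In the worst case over targets and input distributions, one hidden layer needs $B^{\Theta(\sqrt{m\log(1/\varepsilon)})}$ nodes to reach a fraction $1-\varepsilon$ of the maximum correntropy. Under the mean square error (MSE), the number is $B^{\Theta(m)}$. The lower bounds allow any training method and arbitrary input weights. For tanh nodes they assume that the absolute output weights sum to at most $\exp(B^{1/4})$, and for ReLU nodes they need no restriction on the weights. The upper bound is an existence result. It also shows that a standard target with an exponential MSE lower bound has subexponential size under correntropy.

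**Keywords:** correntropy; constructive network; compact architecture; approximation in measure; depth separation; lower bound

## 1. Introduction

Correntropy is a local measure of similarity in which a very large error costs hardly more than a moderate one [1]. Nayyeri et al. [2] used it to grow a single-hidden layer feedforward network (SLFN) one node at a time. Their main theorem states that the correntropy tends to its maximum for every continuous target, and their experiments often give small networks. This raises two questions. How good can a quantitative form of their theorem be? Can correntropy make a network substantially smaller than the MSE allows?

For the MSE, the size of an SLFN has been studied closely. Eldan and Shamir [3] found a small network with two hidden layers that no SLFN of subexponential size approximates. Daniely [4] proved a lower bound on a product of spheres for exponentially bounded weights. Venturi et al. [5] treated non-radial targets and gave upper bounds for targets with weights of constant size. Safran et al. [6] obtained a separation with a constant Lipschitz bound and constant accuracy. Gaussian and product distributions are considered in [7,8]. Safran [9] separated adjacent depths of ReLU networks, using a target of width $O(d^4)$ against networks of width exponential in $d$. His argument is local, as ours is, and may extend to bounded losses. To our knowledge, matching bounds under a bounded loss have not been obtained for general targets with two hidden layers.

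An MSE lower bound does not imply a correntropy lower bound, because correntropy lets a network take enormous values on a small set. In Boolean complexity this freedom is known to save a square root. Aspnes et al. [10] determined how often a polynomial of a given degree can agree in sign with parity. Alman and Williams [11,12] used interpolation on the typical values of a sum to construct probabilistic polynomials and low-rank approximations. We borrow both ideas. Random restrictions have also been applied to threshold and sigmoid gates on Boolean inputs [13,14].

Our contribution is to transfer the square root to networks on real inputs, in both directions and with matching losses. The results are as follows:

1. For every input distribution, a target with $m$ first-layer directions, first-layer weights up to $e^B$, and a second layer of polynomial size and weights is approximated in correntropy by a tanh SLFN with $(mB)^{O(\sqrt{m\log(1/\varepsilon)})}$ nodes. Here the kernel width is fixed and $2^{-m}\le\varepsilon\le1/m$.
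2. For $B\ge m^8$ and large $m$, an explicit target and distribution show that this exponent has the optimal order. The bound covers tanh, logistic and Gaussian radial basis function (RBF) nodes whose absolute output weights sum to at most $\exp(B^{1/4})$. It also covers ReLU and threshold nodes with arbitrary weights.
3. In the same setting the MSE has exponent $\Theta(m)$. This determines how much correntropy can save.

Section 2 fixes the notation, and Section 3 recalls the closest earlier statements. Section 4 presents the bounds, Section 5 compares them, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Mathematical Notations, Definitions and Preliminaries

### 2.1. Probability Space and Correntropy

The input $x$ has a Borel probability distribution $\mathcal P$ on $[-1,1]^d$. We write $E$ for expectation, $\|\cdot\|_2$ for the norm of $L^2(\mathcal P)$, and $|x|$ for the Euclidean norm. Logarithms are natural and $\operatorname{sgn}0=0$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

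The correntropy of an error function $e$ with kernel width $\sigma>0$ is

$$V(e)=V_{\max}\,E\exp\Big(-\frac{e^2}{2\sigma^2}\Big),\qquad V_{\max}=\frac1{\sqrt{2\pi}\,\sigma}.$$

**Definition 1.** *The correntropy gap is $\Delta(e)=1-V(e)/V_{\max}$.*

For every $u>0$,

$$\Big(1-\exp\Big(-\frac{u^2}{2\sigma^2}\Big)\Big)\mathcal P(|e|\ge u)\le\Delta(e)\le\mathcal P(|e|>u)+\frac{u^2}{2\sigma^2}.\tag{1}$$

### 2.2. Network Structure

An SLFN with $L$ nodes is a function $f_L=\sum_{j=1}^L\beta_jg_j$. As in [2], a node is either additive, $g(\langle w,x\rangle+b)$, or of RBF type, $g(|x-w|/b)$ with $b>0$. A tanh SLFN has additive nodes with $g=\tanh$.

**Definition 2.** *For $m,W,B\ge2$, the class $\mathcal T(m,W,B)$ consists of the functions, in any dimension $d$, of the form*

$$f(x)=\sum_{l=1}^n\gamma_l\tanh\Big(\sum_{i=1}^m h_{li}(\langle v_i,x\rangle)\Big),$$

*where $n\le W$, $|\gamma_l|\le W$ and $\|v_i\|_1\le1$. Each $h_{li}:[-1,1]\to[-W,W]$ has total variation at most $W$ and Lipschitz constant at most $We^B$.*

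This class contains every tanh network with $m$ and at most $W$ nodes in its two hidden layers, first-layer weight vectors of $\ell_1$ norm at most $e^B$, and later weights and second-layer biases bounded by $W/2$. It also allows many first-layer nodes to share a direction.

**Definition 3.** *An SLFN is $B$-admissible if it has one of the following types:*

*(a) Every node is additive or RBF, with a continuous activation of total variation at most $2$, and $\sum_j|\beta_j|\le\exp(B^{1/4})$.*

*(b) Every node is additive, with activation $\max(u,0)$ or $\mathbf 1\{u>0\}$, and the $\beta_j$ are arbitrary.*

Type (a) covers the tanh, logistic and Gaussian activations. Input weights, centers and biases are unrestricted in both types.

## 3. Previous Work

### 3.1. The Network Introduced in [2]

C2N2 starts from the residual $e_0=f$. At step $L$, it selects a tanh node $g_L$ that maximizes $V(e_{L-1}-\lambda_Lg)$ for a scale $\lambda_L\ne0$. It then chooses $\beta_L$ to maximize $V(e_{L-1}-\beta g_L)$ and puts $e_L=e_{L-1}-\beta_Lg_L$.

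Theorem 6 of [2] asserts that $V(e_L)\to V_{\max}$ for continuous $f$ and suitable scales. It gives no rate, and our proofs do not use it.

### 3.2. The MSE Lower Bound of [4]

For tanh nodes, Daniely's inequality for sums of separable functions gives the following statement. We use it only for comparison.

**Theorem 1 ([4]).** *Let $x,x'$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $f(x,x')=\sin(\pi d^3\langle x,x'\rangle)$. For large $d$, every tanh SLFN with $\|f-f_L\|_2\le c$ satisfies $\sum_j|\beta_j|\ge\exp(c\,d\log d)$.*

## 4. Proposed Bounds

Section 4.1 collects two known tools. Sections 4.2 and 4.3 give the upper and lower bounds, and Section 4.4 combines them.

### 4.1. Preliminaries for Presenting the Bounds

Let $\mathcal K$ be the closed convex hull in $L^2(\mathcal P)$ of all additive tanh nodes. This set is symmetric. By dominated convergence, it contains $\operatorname{sgn}z$ for every affine function $z$, and hence the constant $1$.

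We also use the following consequence of the Fubini and Hahn–Banach theorems. The integral of a bounded, jointly measurable family in $\mathcal K$ against a signed measure of total variation $\Gamma$ belongs to $\Gamma\mathcal K$.

**Lemma 1 (Maurey; see [15], Lemma 1).** *If $G\in\Gamma\mathcal K$, then for every $L$ there is a tanh SLFN with $\sum_j|\beta_j|\le\Gamma$ and $\|G-f_L\|_2^2\le2\Gamma^2/L$.*

For $s$ uniform on $\{-1,1\}^m$, put

$$\chi(s)=s_1\cdots s_m,\qquad R_m(k)=\Pr(s_1+\dots+s_m>k).$$

**Lemma 2 ([10]).** *If a real polynomial $p$ has degree at most $k<m$, then $\Pr(\chi(s)p(s)\le0)\ge R_m(k)$.*

**Proof.** We recall the argument. The multilinear polynomials of degree less than $(m-k)/2$ form a space of dimension $2^mR_m(k)$. If $\chi p\le0$ at fewer points than this, a nonzero $q$ in that space vanishes at all of them. Then $\chi pq^2$ has positive mean. However, $pq^2$ has degree less than $m$ and is therefore orthogonal to $\chi$. $\square$

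For $m\ge16$ and $0\le k<m$, we have the standard estimate

$$R_m(k)\ge c\exp(-Ck^2/m).\tag{2}$$

For $k>m/2$, this follows from $R_m(k)\ge2^{-m}$. Otherwise, sum the Stirling bound $\Pr(\sum_is_i=u)\ge cm^{-1/2}e^{-u^2/m}$ over the integers $u\equiv m\pmod 2$ in $(k,k+2\sqrt m]$.

### 4.2. Construction of a Compact Network

The construction first replaces the second hidden layer by sines.

**Lemma 3.** *Let $Y\ge1$ and $0<\delta\le1/2$. On $[-Y,Y]$, the function $\tanh y$ is uniformly within $\delta$ of a sum $\sum_r c_r\sin(\omega_ry)$ with at most $C(Y+\log(1/\delta))\log(1/\delta)$ terms, where $|c_r|\le2$ and $|\omega_r|\le C\log(1/\delta)$.*

Inside a sine, each of the $m$ summands may be shifted randomly and reduced modulo $2\pi$. At every fixed input, the reduced sum is then typically of size $\sqrt m$. A Taylor polynomial of about that degree therefore suffices on most inputs.

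It remains to represent products of steep ridge functions by one hidden layer. The next lemma does so at a cost per factor that is only logarithmic in the steepness. For $0<\kappa\le1/2$, define

$$\psi(y)=ye^{-y^2/2},\qquad \operatorname{sgn}_\kappa(z)=\sqrt{2/\pi}\int_\kappa^{1/\kappa}\psi(\lambda z)\,\frac{d\lambda}{\lambda}.$$

**Lemma 4.** *The following statements hold.*

*(i) $\int_{-2}^2|\operatorname{sgn}z-\operatorname{sgn}_\kappa z|\,dz\le6\kappa$.*

*(ii) For any affine functions $z_1,\dots,z_k$ of $x$,*

$$\prod_{i=1}^k\operatorname{sgn}_\kappa(z_i)\in\big(Ck\log(1/\kappa)\big)^k\,\mathcal K.$$

**Theorem 2.** *Let $f\in\mathcal T(m,W,B)$, let $\mathcal P$ be arbitrary, let $0<\varepsilon\le1/2$, and put $\ell=\log(mW/\varepsilon)$.*

*(i) There is a tanh SLFN such that $\mathcal P(|f-f_L|>\varepsilon)\le\varepsilon$ and*

$$L+\sum_j|\beta_j|\le(mWB\ell)^{C(\sqrt{m\ell}+\ell)}.$$

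*In particular, $\Delta(f-f_L)\le\varepsilon+\varepsilon^2/(2\sigma^2)$.*

*(ii) There is a tanh SLFN such that $\|f-f_L\|_2\le\varepsilon$ and*

$$L+\sum_j|\beta_j|\le(mWB\ell)^{C(m+\ell)}.$$

*Both statements also hold with ReLU nodes in the SLFN.*

### 4.3. Lower Bound Analysis

In this subsection, $d=m\ge16$ and $B\ge m^8$. The distribution $\mathcal P^*$ is defined by

$$x_i=s_ie^{-t_i},\qquad s_i\text{ uniform on }\{-1,1\},\qquad t_i\text{ uniform on }[0,B/2],$$

with all these variables independent. Let $m'$ be the odd element of $\{m,m+1\}$. The target is

$$f^*(x)=\sum_{l=1}^{m'}(-1)^{l-1}\tanh\Big(2m\Big(\sum_{i=1}^m\tanh(e^Bx_i)-m+2l-1\Big)\Big).$$

This is a smooth version of the parity of the orthant. In dimension three, that parity is used in [16] as an obstacle to exact separation by one ReLU layer.

**Proposition 1.** *We have $f^*\in\mathcal T(m,5m,B)$, and $|f^*(x)-\chi(s)|\le1/8$ on the support of $\mathcal P^*$.*

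**Proof.** For membership, take $h_{li}(z)=2m\tanh(e^Bz)+2(2l-1-m)$. Next,

$$\chi(s)=\sum_{l=1}^{m'}(-1)^{l-1}\operatorname{sgn}\Big(\sum_is_i-m+2l-1\Big).$$

Indeed, both sides equal $1$ when all signs are positive. Both change by $2(-1)^j$ when the number of negative signs rises from $j-1$ to $j$.

The arguments of these signs are odd integers, and $|\sum_i\tanh(e^Bx_i)-\sum_is_i|\le1/2$. Hence every outer tanh has an argument of the correct sign and of modulus at least $m$. The total error is at most $2(m+1)e^{-2m}\le1/8$. $\square$

Under $\mathcal P^*$, very few coordinates dominate any given node. Put $K=\exp(8B^{1/4})$. For $w\in\mathbb R^m$ and $\iota\in\{0,1\}$, define

$$I=\Big\{i:|w_ix_i|>K^{-1}\max_j|w_jx_j|\Big\},$$

$$z=\iota|x|^2+\langle w,x\rangle,\qquad \tilde z=\iota|x|^2+\sum_{i\in I}w_ix_i.$$

The set $I$ depends on $t$ but not on $s$.

**Lemma 5.** *For every such $w,\iota$, every integer $k\ge1$, and every $\tau\in\mathbb R$:*

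*(i) $\mathcal P^*(|I|>k)\le mB^{-k/2}$.*

*(ii) The probability that $z\ne\tilde z$ and $\tau$ lies in the closed interval between them is at most $K^{-1/2}$.*

Consequently, once the magnitudes are fixed, a small SLFN is usually close to a polynomial of low degree in the signs. Lemma 2 then leads to the following result.

**Theorem 3.** *Let $m\ge16$, let $B\ge m^8$, and let $k$ be an integer with $1\le k\le m-2$. Under $\mathcal P^*$, every $B$-admissible SLFN with $L\le B^{k/4}$ satisfies*

$$\Delta(f^*-f_L)\ge\big(1-e^{-1/(4\sigma^2)}\big)\Big(1-\frac2m\Big)R_m(k+1)\qquad\text{for every }\sigma>0,$$

*and also $E|f^*-f_L|>1/2$. For networks of type (b), in addition,*

$$\mathcal P^*(\chi f_L\le0)\ge\Big(1-\frac2m\Big)R_m(k+1).$$

### 4.4. The Square-Root Law

Let $L_V$ be the least $L$ with the following property: for every $f\in\mathcal T(m,W,B)$ and every $\mathcal P$, some $B$-admissible tanh SLFN with at most $L$ nodes has $\Delta(f-f_L)\le\varepsilon$. Define $L_{\rm MSE}$ in the same way with the requirement $\|f-f_L\|_2\le\varepsilon$.

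**Theorem 4.** *Fix $\sigma>0$ and $a\ge2$. Suppose that $m\ge m_0(\sigma,a)$, $5m\le W\le m^a$, $B\ge m^8$ and $2^{-m}\le\varepsilon\le1/m$. Then*

$$\log L_V=\Theta\big(\sqrt{m\log(1/\varepsilon)}\,\log B\big),\qquad \log L_{\rm MSE}=\Theta(m\log B),$$

*with constants depending only on $a$. The same formulas hold for ReLU SLFNs with unrestricted weights.*

**Proof.** Apply Theorem 2 with $\varepsilon/2$. Here $\ell\le(a+3)\log(1/\varepsilon)\le(a+3)m$ and $mWB\ell\le B^{O(1)}$, so the node counts have the stated upper bounds. For large $m$, the gap is at most $\varepsilon/2+\varepsilon^2/(8\sigma^2)\le\varepsilon$. The networks are admissible, because

$$\log\sum_j|\beta_j|\le O(m\log B)\le O(B^{1/8}\log B)\le B^{1/4}$$

for large $m$.

For the lower bound on $L_V$, take $k=\lfloor c\sqrt{m\log(1/\varepsilon)}\rfloor$ with $c$ small. For large $m$ we have $1\le k\le m-2$. By Theorem 3 and (2), every admissible SLFN with $L\le B^{k/4}$ has gap at least $c_\sigma\sqrt\varepsilon$, where $c_\sigma>0$ depends only on $\sigma$. This exceeds $\varepsilon$ for large $m$.

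For $L_{\rm MSE}$, use Theorem 3 with $k=m-2$. $\square$

## 5. Comparison and Discussion

### 5.1. Comparison with the MSE

Table 1 gives three cases of Theorem 4.

**Table 1.** Worst-case number of nodes for $B=m^8$, under the assumptions of Theorem 4.

| Accuracy $\varepsilon$ | Correntropy | MSE |
|---|---|---|
| $1/m$ | $\exp\Theta(\sqrt m\log^{3/2}m)$ | $\exp\Theta(m\log m)$ |
| $e^{-\sqrt m}$ | $\exp\Theta(m^{3/4}\log m)$ | $\exp\Theta(m\log m)$ |
| $2^{-m}$ | $\exp\Theta(m\log m)$ | $\exp\Theta(m\log m)$ |

The saving also occurs for standard smooth targets.

**Corollary 1.** *Fix $\sigma>0$ and $a\ge1$, and let $\varphi:[-d,d]\to[-1,1]$ be $d^a$-Lipschitz. Let $f$ be $\varphi(|x|^2)$ on $[-1,1]^d$ or $\varphi(\langle x,x'\rangle)$ on $[-1,1]^{2d}$. For large $d$ and every input distribution, some tanh SLFN satisfies*

$$\Delta(f-f_L)\le d^{-a},\qquad L+\sum_j|\beta_j|\le\exp\big(O(\sqrt d\log^{3/2}d)\big).$$

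Thus Theorem 1 becomes false when the MSE is replaced by the correntropy gap, even for the same target and distribution.

### 5.2. Consequences for C2N2

Theorem 3 limits every quantitative version of Theorem 6 of [2]. On $f^*$, the gap stays above a positive constant depending on $\sigma$ during the first $B^{\lfloor\sqrt m\rfloor/4}$ steps, unless the absolute output weights sum to more than $\exp(B^{1/4})$. Better scales, global optimization and retraining of earlier nodes cannot change this. The target is free of noise and has at most $2m+1$ hidden nodes.

Theorem 2 shows that correntropy does permit much smaller networks. It does not assert that the greedy procedure finds them. The saving is paid for by large errors on a set of probability at most $\varepsilon$.

## 6. Conclusions

In the range of Theorem 4, replacing two hidden layers by one costs $B^{\Theta(\sqrt{m\log(1/\varepsilon)})}$ nodes under correntropy and $B^{\Theta(m)}$ nodes under the MSE.

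Three questions remain open. First, we do not know whether the restriction on output weights can be removed for tanh nodes. Second, the lower bound uses first-layer weights $e^B$ with $B\ge m^8$, so it does not show that Corollary 1 is optimal. Third, for a fixed sufficiently small $\varepsilon$, our bounds are $B^{\Omega(\sqrt m)}$ and $B^{O(\sqrt{m\log m})}$, and their exponents differ by a factor $\sqrt{\log m}$.

## Abbreviations

| | |
|---|---|
| C2N2 | Correntropy-based constructive neural network |
| MSE | Mean square error |
| RBF | Radial basis function |
| ReLU | Rectified linear unit |
| SLFN | Single-hidden layer feedforward network |

## Appendix A

### Appendix A.1. Proof of Lemma 3

**Proof.** Put $P=Y+\log(1/\delta)+3$ and

$$S(y)=\sum_{j\in\mathbb Z}(-1)^j\operatorname{sech}^2(y-jP).$$

This function is smooth and even, and $S(y+P)=-S(y)$. Its cosine series therefore has the frequencies $\omega_r=(2r+1)\pi/P$, $r\ge0$. Its coefficients are

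$$\frac2P\int_{\mathbb R}\operatorname{sech}^2y\,\cos(\omega_ry)\,dy=\frac{2\pi\omega_r}{P\sinh(\pi\omega_r/2)}.$$

Integration gives

$$\int_0^yS=\sum_{r\ge0}c_r\sin(\omega_ry),\qquad c_r=\frac{2\pi}{P\sinh(\pi\omega_r/2)}\le\frac4{(2r+1)\pi}\le2.$$

On the left, the term $j=0$ contributes $\tanh y$. For $|y|\le Y$, the other terms integrate $\operatorname{sech}^2$ over disjoint intervals outside $(-(P-Y),P-Y)$. Together they contribute at most $4e^{-2(P-Y)}\le\delta/2$.

For $\omega_r\ge1$ we have $c_r\le CP^{-1}e^{-\omega_r}$. Since the frequencies have spacing $2\pi/P$, the coefficients with $\omega_r>T\ge1$ sum to at most $Ce^{-T}$. Take $T=C\log(1/\delta)$ so that this is at most $\delta/2$. At most $CPT$ terms remain. $\square$

### Appendix A.2. Proof of Lemma 4

**Proof.** (i) Let $\xi_1$ be standard normal. For $z>0$, a change of variable gives

$$\operatorname{sgn}_\kappa z=\Pr(\kappa z\le|\xi_1|\le z/\kappa).$$

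Thus $0\le1-\operatorname{sgn}_\kappa z\le\kappa z+\Pr(|\xi_1|>z/\kappa)$. The integral over $(0,2)$ is at most $2\kappa+\kappa E|\xi_1|\le3\kappa$. Oddness gives (i).

(ii) Let $\xi$ be standard normal in $\mathbb R^k$. Write $\xi=r\alpha$, where $\alpha$ is uniform on the unit sphere and independent of $r$. The density of $r$ is $n_kr^{k-1}e^{-r^2/2}$, with $n_k\le1$. Since $\psi(y)=E(-\mathrm i\xi_1e^{\mathrm i\xi_1y})$,

$$\prod_{i=1}^k\psi(y_i)=E_\alpha\big[\alpha_1\cdots\alpha_k\,\Psi(\langle\alpha,y\rangle)\big],$$

where

$$\Psi(u)=\operatorname{Re}\Big[(-\mathrm i)^kn_k\int_0^\infty r^{2k-1}e^{-r^2/2}e^{\mathrm iru}\,dr\Big].$$

The function $\Psi$ vanishes at infinity. Moreover, $|\Psi'|\le|\hat p|$, where $p(r)=r^{2k}e^{-r^2/2}\mathbf 1\{r>0\}$ and $\hat p(u)=\int p(r)e^{\mathrm iru}dr$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int|\Psi'|\le\Big(\pi\int(1+u^2)|\hat p(u)|^2du\Big)^{1/2}=\pi\Big(2\int(p^2+p'^2)\Big)^{1/2}\le(Ck)^k.$$

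The last step uses $\int_0^\infty r^ne^{-r^2}dr\le(Cn)^{n/2}$ for $n\ge1$.

Now $\Psi(u)=\frac12\int\operatorname{sgn}(u-\tau)\Psi'(\tau)\,d\tau$. Hence $\prod_i\psi(y_i)\in(Ck)^k\mathcal K$ for all affine functions $y_i$ of $x$, whatever their slopes.

Take $y_i=\lambda_iz_i$ and integrate against $\prod_i\sqrt{2/\pi}\,d\lambda_i/\lambda_i$ on $[\kappa,1/\kappa]^k$. This measure has mass at most $(2\log(1/\kappa))^k$, which proves (ii). $\square$

### Appendix A.3. Proof of Theorem 2

**Proof.** We prove both parts together in five steps.

*Step 1: Reduction to sines.* Apply Lemma 3 with $Y=mW$ and $\delta=\varepsilon/(4W^2)$. Then $f$ is uniformly within $\varepsilon/4$ of

$$F(x)=\sum_{j=1}^Ja_j\sin\Big(\sum_{i=1}^m\phi_{ji}(\langle v_i,x\rangle)\Big).$$

For a number $Q=(mW\ell)^C\ge m$, we have

$$J\le Q,\qquad |a_j|\le Q,\qquad \int_{-1}^1|\phi_{ji}'|\le Q,\qquad \operatorname{Lip}\phi_{ji}\le Qe^B.$$

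Put

$$\eta=\frac{\varepsilon^2}{1000\,Q^6},\qquad \kappa=\frac{\eta^2e^{-B}}{10\,Q^2}.$$

Then $\log(1/\eta)\le C\ell$ and $\log(1/\kappa)\le B+C\ell$. Set $A=\pi\sqrt{2m\log(2/\eta)}$ for part (i), and $A=\pi m$ for part (ii).

*Step 2: Random reduction modulo $2\pi$.* Let $\operatorname{saw}$ be the continuous $2\pi$-periodic function that equals $y$ for $|y|\le\pi-\eta$ and is affine on $[\pi-\eta,\pi+\eta]$. It is odd, bounded by $\pi$, and $(\pi/\eta)$-Lipschitz. Its variation over one period is at most $4\pi$.

Choose independent uniform phases $\theta_{ji}\in[0,2\pi)$ and define

$$u_{ji}=\operatorname{saw}(\phi_{ji}+\theta_{ji}),\qquad S_j(x)=\sum_iu_{ji}(\langle v_i,x\rangle),\qquad \vartheta_j=\sum_i\theta_{ji}.$$

Let $D$ be the set of inputs at which some $|S_j|$ exceeds $A$, or some $\phi_{ji}(\langle v_i,x\rangle)+\theta_{ji}$ is within $\eta$ of $\pi+2\pi\mathbb Z$. Outside $D$,

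$$F=\sum_ja_j\sin(S_j-\vartheta_j).\tag{A1}$$

For a fixed $x$, the summands of $S_j(x)$ are independent, centered and bounded by $\pi$. In part (i), Hoeffding's inequality [17] gives

$$\Pr_\theta(|S_j(x)|>A)\le2\exp\Big(-\frac{A^2}{2\pi^2m}\Big)=\eta.$$

In part (ii), this probability is zero. In both cases, Fubini's theorem yields

$$E_\theta\mathcal P(D)\le J\eta+Jm\eta/\pi\le2Q^2\eta.$$

The chain rule and Fubini's theorem also give $E_\theta\int|u_{ji}'|\le2\int|\phi_{ji}'|\le2Q$. By Markov's inequality, we can fix phases for which both

$$\mathcal P(D)\le6Q^2\eta\qquad\text{and}\qquad\sum_{j,i}\int_{-1}^1|u_{ji}'|\le6Q^3.\tag{A2}$$

*Step 3: Smoothing.* A Lipschitz function on $[-1,1]$ satisfies

$$u(z)=\frac{u(1)+u(-1)}2+\frac12\int_{-1}^1\operatorname{sgn}(z-\tau)\,u'(\tau)\,d\tau.\tag{A3}$$

Use this formula for every $u_{ji}$ and replace $\operatorname{sgn}$ by $\operatorname{sgn}_\kappa$. Let $\tilde S_j$ denote the resulting version of $S_j$. By Lemma 4(i), at every input,

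$$|\tilde S_j-S_j|\le m\cdot3\kappa\cdot\frac{\pi Qe^B}{\eta}\le\eta.$$

The function $\tilde S_j$ is a constant plus an integral of functions $\operatorname{sgn}_\kappa z$ with $z$ affine. By (A2), the modulus of the constant and the total variation of the measure add up to at most $\pi m+3Q^3\le7Q^3$. Expanding powers and applying Lemma 4(ii), we obtain, for every $k\ge1$,

$$\tilde S_j^{\,r}\in\big(CQ^3k\log(1/\kappa)\big)^k\mathcal K,\qquad0\le r\le k.\tag{A4}$$

*Step 4: Taylor approximation.* Put $k=\lceil6(A+1)+\log_2(1/\eta)\rceil$. Let $p_j$ be the Taylor polynomial of degree $k$ at $0$ of $y\mapsto\sin(y-\vartheta_j)$. Its absolute coefficients sum to less than $3$. For $|y|\le A+1$, its error is at most

$$\frac{(A+1)^{k+1}}{(k+1)!}\le\Big(\frac{3(A+1)}{k+1}\Big)^{k+1}\le2^{-k}\le\eta.$$

Let $G=\sum_ja_jp_j(\tilde S_j)$. By (A1),

$$|G-F|\le2Q^2\eta\le\varepsilon/4\qquad\text{outside }D.$$

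By (A4), $G\in\Gamma\mathcal K$ with $\Gamma=(mWB\ell)^{Ck}$. Here $k\le C(\sqrt{m\ell}+\ell)$ in part (i), and $k\le C(m+\ell)$ in part (ii).

*Step 5: Selection of the nodes.* Lemma 1 with $L=\lceil64\Gamma^2/\varepsilon^3\rceil$ gives a tanh SLFN such that $\sum_j|\beta_j|\le\Gamma$ and $\|G-f_L\|_2^2\le\varepsilon^3/32$. Since $\varepsilon^{-3}\le e^{3\ell}$, its size is as claimed.

For part (i), Chebyshev's inequality gives $\mathcal P(|G-f_L|>\varepsilon/2)\le\varepsilon/8$, and (A2) gives $\mathcal P(D)\le\varepsilon/2$. Outside these two sets, $|f-f_L|\le\varepsilon$. The bound on the gap follows from (1).

For part (ii), $|\tilde S_j|\le A+1$ everywhere, so $|G-F|\le3Q^2$ also on $D$. Therefore

$$\|G-F\|_2^2\le4Q^4\eta^2+54Q^6\eta\le\varepsilon^2/16,$$

and the triangle inequality gives $\|f-f_L\|_2\le\varepsilon$.

Finally, we used only that the nodes of the SLFN form a symmetric family, are bounded by $1$, and converge to signs when their weights are scaled up. The activation $\max(u+1,0)-\max(u-1,0)-1$ has these properties. Using it gives a ReLU SLFN with $2L+1$ nodes and absolute output weights summing to at most $3\Gamma$. $\square$

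### Appendix A.4. Proof of Lemma 5

**Proof.** Both claims are immediate for $w=0$, so assume $w\ne0$. Put $T=B/2$.

(i) Suppose that $|I|>k$, and let $i_0$ maximize $|w_ix_i|$. For $k$ other indices $i$, the number $\log|w_ix_i|$ then lies in an interval of length $\log K$ determined by $t_{i_0}$. For fixed indices and conditionally on $t_{i_0}$, these events are independent. Each has probability at most $(\log K)/T$. Hence

$$\mathcal P^*(|I|>k)\le m\Big(\frac{m\log K}T\Big)^k=m\big(16mB^{-3/4}\big)^k\le mB^{-k/2},$$

because $16m\le m^2\le B^{1/4}$.

(ii) Put $\rho=m/K$ and $\delta=2\sqrt\rho\le1/2$. We have $|z-\tilde z|\le\rho\max_i|w_ix_i|$. The event in question therefore implies that, for some $i$ with $w_i\ne0$,

$$|z-\tau|\le\rho|w_ix_i|.\tag{A5}$$

Fix $i$ and condition on the other coordinates. Then $z-\tau$ is a polynomial in $x_i$ of degree one or two. We claim that (A5) forces

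$$|x_i-\zeta|\le\delta|x_i|\tag{A6}$$

for one of its complex roots $\zeta$.

If $\iota=0$, then $z-\tau=w_i(x_i-\zeta)$, and the claim follows from $\rho\le\delta$.

If $\iota=1$, then $z-\tau=(x_i-\zeta_1)(x_i-\zeta_2)$ with $\zeta_1+\zeta_2=-w_i$. We may assume $|\zeta_1|\ge|w_i|/2$. If (A6) fails for both roots, then

$$|\zeta_1|\le|x_i|+|x_i-\zeta_1|<\frac2\delta|x_i-\zeta_1|.$$

It follows that $|z-\tau|>(\delta|w_i|/4)\,\delta|x_i|=\rho|w_ix_i|$, contrary to (A5). This proves the claim.

Condition (A6) confines $t_i$ to an interval of length at most $\log\frac{1+\delta}{1-\delta}\le3\delta$. Summing over the roots and over $i$ bounds the probability by

$$\frac{6m\delta}T=\frac{24m^{3/2}}{B}K^{-1/2}\le K^{-1/2}.\qquad\square$$

### Appendix A.5. Proof of Theorem 3

**Proof.** We first simplify the nodes, then fix the magnitudes, and finally apply Lemma 2.

*Step 1: Simplification of the nodes.* Suppose that the network has type (a). Each node can be written as $G(z)$, with $z$ as in Section 4.3 and $G$ continuous of total variation at most $2$. For an additive node, take $\iota=0$ and $G(z)=g(z+b)$. For an RBF node with center $w_0$, take $\iota=1$, $w=-2w_0$ and

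$$G(z)=g\Big(\sqrt{\max(z+|w_0|^2,0)}\,\big/\,b\Big).$$

Replace every $G(z)$ by $G(\tilde z)$, and call the resulting function $\tilde f_L$. Integrating Lemma 5(ii) in $\tau$ against the variation measure of $G$ gives $E|G(z)-G(\tilde z)|\le2K^{-1/2}$. Thus $E|f_L-\tilde f_L|\le2\exp(-3B^{1/4})$. The event $N=\{|f_L-\tilde f_L|>1/8\}$ therefore satisfies

$$\mathcal P^*(N)\le16\exp(-3B^{1/4})\le16e^{-3m^2}.\tag{A7}$$

Suppose instead that the network has type (b). Each node is $\mathbf 1\{z>\tau\}$ or $(z-\tau)\mathbf 1\{z>\tau\}$, with $\iota=0$. Define $\tilde f_L$ by replacing $z$ with $\tilde z$ inside the indicators only, and put $N=\{f_L\ne\tilde f_L\}$. Lemma 5(ii) gives $\mathcal P^*(N)\le LK^{-1/2}$. Since

$$\log L\le\tfrac14B^{1/8}\log B\le B^{1/4},$$

inequality (A7) holds again, regardless of the output weights.

*Step 2: Fixing the magnitudes.* Call $t$ good if $|I|\le k$ for every node and no sign vector $s$ puts the input in $N$. By Lemma 5(i) and (A7), the probability that $t$ is not good is at most

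$$LmB^{-k/2}+2^m\mathcal P^*(N)\le mB^{-1/4}+2^{m+4}e^{-3m^2}\le\frac2m.$$

Fix a good $t$. Then $|x|^2$ and all the sets $I$ are fixed, so each $\tilde z$ depends on at most $k$ signs. Any function of $k$ signs is a polynomial of degree at most $k$, and the factor $z-\tau$ in a ReLU node adds at most one. Hence $p(s)=\tilde f_L(x)$ is a polynomial of degree at most $k+1<m$.

Furthermore, $|f_L-p|\le1/8$ for all $s$, and $f_L=p$ for type (b).

*Step 3: Comparison with parity.* By Proposition 1,

$$|f^*-f_L|\ge\chi\,(f^*-f_L)\ge\frac34-\chi p.\tag{A8}$$

By Lemma 2, $\chi p\le0$ on at least a fraction $R_m(k+1)$ of the sign vectors. Averaging over the good $t$ gives

$$\mathcal P^*\big(|f^*-f_L|\ge3/4\big)\ge\Big(1-\frac2m\Big)R_m(k+1).$$

The correntropy bound follows from (1), since $9/32>1/4$. For type (b), the equality $f_L=p$ gives the stated bound on $\mathcal P^*(\chi f_L\le0)$.

Finally, $p$ is orthogonal to $\chi$. Averaging (A8) over $s$ and then over the good $t$ yields

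$$E|f^*-f_L|\ge\frac34\Big(1-\frac2m\Big)>\frac12.\qquad\square$$

### Appendix A.6. Proof of Corollary 1

**Proof.** Both $|x|^2$ and

$$\langle x,x'\rangle=\sum_{i=1}^d\Big[\Big(\frac{x_i+x_i'}2\Big)^2-\Big(\frac{x_i-x_i'}2\Big)^2\Big]$$

are signed sums of at most $2d$ squares of linear forms of $\ell_1$ norm one.

Apply the analogue of (A3) on $[-d,d]$ to $\varphi$. Replace $\operatorname{sgn}(y-\tau)$ by $\tanh(\lambda(y-\tau))$, and round $\tau$ to a grid of mesh $\lambda^{-2}$. These two changes cost at most $Cd^{a+1}/\lambda$ in the uniform norm. The constant term is a multiple of a constant tanh node.

With $\lambda=d^{2a+3}$ and $d$ large, $f$ is therefore uniformly within $\varepsilon=d^{-a-1}$ of a member of $\mathcal T(2d,d^{O(1)},2)$. Theorem 2(i) applies with $\ell=O(\log d)$. It gives a network of the stated size with $\mathcal P(|f-f_L|>2\varepsilon)\le\varepsilon$. By (1), the gap is at most $\varepsilon+2\varepsilon^2/\sigma^2\le d^{-a}$ for large $d$. $\square$
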